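\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\toD}{\xrightarrow{\ \mathcal{D}\ }}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}

\title{A note on the asymptotic normality of power variation estimators\\ for the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
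\maketitle

{\footnotesize
\begin{tabular}{l@{\ \ }p{350pt}}
\hline\\[-.4em]
\textsc{Abstract}: & Cialenco and Huang showed that the drift or the volatility of the stochastic heat equation on an interval can be estimated, with asymptotically normal error, from the fourth variation of the solution at one space point. We give a short and self-contained proof of their theorem. Poisson summation shows that the normalized increments have the covariances of fractional Gaussian noise up to a uniform error $O(n^{-3/2})$, and Wick's formula then bounds all cumulants at once. No decomposition of the paths, no Malliavin calculus and no central limit theorem for dependent variables is used. The argument also gives strong consistency and centering at the true parameter, restores a missing factor $1/9$ in one limiting variance, and covers the whole line and sampling in space.\\[.5em]
\textsc{Keywords}: & stochastic heat equation, statistics for SPDEs, discrete sampling, power variation, cumulants, Poisson summation.\\
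\textsc{MSC2020}: & 60H15, 60F05, 62F12\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

Let $u$ solve the stochastic heat equation
\begin{equation}\label{eq:spde}
\mathrm{d}u(t,x)=\theta u_{xx}(t,x)\dif t+\sigma\dif W(t,x),\qquad u(0,x)=0,\qquad t>0,\ x\in G,
\end{equation}
driven by space-time white noise. Here $G=[0,\pi]$, with zero boundary values, or $G=\bR$. One of the two positive constants, the drift $\theta$ or the volatility $\sigma$, is to be estimated from finitely many values of $u$.

These constants determine the fourth variation of $u$ in time and its quadratic variation in space; see \cite{PT07,Sw07}. Cialenco and Huang \cite{CH20} proved that the resulting estimators are consistent and asymptotically normal. On the whole line they use the representation of $u(\cdot,x)$ as a fractional Brownian motion plus a smooth process \cite{Kh14}, together with the Breuer--Major theorem \cite{BM83}. Their main result, \cite[Theorem~3.1]{CH20}, concerns time sampling on the bounded domain and takes much more work. They enlarge the probability space to make the increments stationary, and prove a law of large numbers for the new process. They then expand its fourth variation in Wiener chaos and estimate contractions, in order to apply the multivariate fourth moment theorem in the form given in \cite{NO08}. A perturbation argument carries the conclusion back to $u$.

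Other methods are available for related statistics. Bibinger and Trabs verify a mixing type condition, for squared increments on an interval \cite{BT20} and for general powers on the line \cite{BT19}. Chong \cite{Ch20} treats the whole space, with random volatility, by martingale approximation. Closest in spirit to this note is the work of Hildebrandt and Trabs \cite[Proposition~3.1 and Remark~3.2]{HT21}, who obtain asymptotic normality in an elementary way from a bound on the absolute row sums of the covariance matrix. They do so by diagonalizing a quadratic form, a step that is not available for fourth powers.

The purpose of this note is to give an elementary proof of the theorem of Cialenco and Huang. We obtain the following:
\begin{itemize}
\item All assertions of \cite[Theorem~3.1]{CH20}, under the same hypotheses, with one constant corrected (Remark~\ref{rem:ninth}).
\item Some additions on the bounded domain that need no extra work. Consistency holds almost surely, the estimators may be centered at the true parameters, and the limiting variances are the same as on the line.
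\item The other two limit theorems for the estimators, \cite[Theorems~3.3 and~4.1]{CH20}, by the same argument.
\end{itemize}

The idea is to remove the smooth part from the covariance function instead of from the paths. The covariance of $u(\cdot,x)$ is a multiple of $\Phi(t+s)-\Phi(t-s)$, where $\Phi(t)-\sqrt{|t|}$ is of class $C^2$. Hence the covariance matrix of $n$ normalized increments has entries $r(i-j)+O(n^{-3/2})$, for an explicit summable sequence $r$. This one estimate gives the mean and the variance of the fourth variation. It also shows that the absolute row sums are bounded, and this forces every cumulant of the sum of fourth powers to be $O(n)$. Stationarity is never needed.

The tools are classical. Limit theorems for Gaussian functionals were proved by diagram expansions in \cite{BM83,GS85}, and much more general results for nonstationary arrays are in \cite{BS13}. The hard estimates in those papers deal with covariances that are not absolutely summable. In the summable case it is enough to sum along a spanning tree, a standard device for bounding cumulants; see for instance \cite{Fe18}. A row sum bound for the auxiliary stationary increments already appears in \cite{CH20}, where it is used to estimate the contractions. The comparison of heat kernels by the method of images is also standard, and it is used for the variations on the torus in \cite[Remark~2.1]{COT26}. Our contribution is the observation that these tools, applied directly to $u$, prove the whole theorem.

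Section~\ref{sec:setup} states a limit result for Gaussian vectors. Section~\ref{sec:time} proves the main theorem and its version on the line, and Section~\ref{sec:space} treats sampling in space. Appendix~\ref{app} contains the proof of the limit result and states the textbook facts on which it rests.

\section{Setup of the problem and preliminary results}\label{sec:setup}

The heat kernel of $\theta\partial_{xx}$ is
\[
g_t(x,y)=\frac2\pi\sum_{k\ge1}e^{-\theta k^2t}\sin(kx)\sin(ky)\quad\text{on }[0,\pi],
\qquad
g_t(x,y)=\frac{e^{-(x-y)^2/(4\theta t)}}{\sqrt{4\pi\theta t}}\quad\text{on }\bR .
\]
The solution of \eqref{eq:spde} is the zero-mean Gaussian field $u(t,x)=\sigma\int_0^t\int_G g_{t-s}(x,y)\,W(\mathrm{d}s,\mathrm{d}y)$. By the It\^o isometry and the semigroup property,
\begin{equation}\label{eq:cov}
\bE[u(s,x)u(t,y)]=\sigma^2\int_0^{s\wedge t}g_{t+s-2v}(x,y)\dif v=\frac{\sigma^2}{2}\int_{|t-s|}^{t+s}g_\tau(x,y)\dif\tau .
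\end{equation}
The two sampling schemes of \cite{CH20} are as follows.
\begin{enumerate}[(A)]
\item \emph{Time sampling.} Fix an interior point $x$ of $G$ and $0<c<d<\infty$. The data are $u(t_i,x)$, where $t_i=c+(d-c)i/n$, $0\le i\le n$.
\item \emph{Space sampling.} Fix $t>0$ and $[a,b]\subset G$ with $a<b$. The data are $u(t,x_j)$, where $x_j=a+(b-a)j/m$, $0\le j\le m$.
\end{enumerate}
We write $\toD$ for convergence in distribution. Constants implied by $O(\cdot)$ never depend on the sample size or on the indices of the grid points.

Both schemes will be reduced to the next statement, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:gauss}
Let $r:\bZ\to\bR$ satisfy $r(0)=1$ and $\sum_k|r(k)|<\infty$. For each $n$, let $(X^n_1,\dots,X^n_n)$ be a zero-mean Gaussian vector, all on one probability space, and assume that
\begin{equation}\label{eq:hyp}
\max_{1\le i,j\le n}\big|\bE[X^n_iX^n_j]-r(i-j)\big|=O(1/n).
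\end{equation}
Let $p\in\{2,4\}$ and $M_n=\frac1n\sum_{i=1}^n(X_i^n)^p$. Then
\[
M_n\to\mu_p\quad\text{a.s.},\qquad \sqrt n\,(M_n-\mu_p)\toD\cN(0,s_p^2),
\]
where $\mu_2=1$, $\mu_4=3$, $s_2^2=2\sum_{k\in\bZ}r(k)^2$ and $s_4^2=\sum_{k\in\bZ}\big(72r(k)^2+24r(k)^4\big)$.
\end{proposition}

\begin{example}\label{ex:bm}
The sequence $r(k)=\mathbf 1_{\{k=0\}}$ describes the increments of Brownian motion. It gives $s_2^2=2$.
\end{example}

\begin{example}\label{ex:fbm}
The sequence
\begin{equation}\label{eq:r}
r(k)=\tfrac12\Big(\sqrt{|k+1|}-2\sqrt{|k|}+\sqrt{|k-1|}\Big)
\end{equation}
describes the increments of fractional Brownian motion with Hurst index $1/4$. We have $r(0)=1$, and $r(k)=O(|k|^{-3/2})$ by Taylor's formula, so $r$ is absolutely summable. We denote the corresponding value of $s_4^2$ by
\begin{equation}\label{eq:check}
\check\sigma^2=96+144\sum_{k\ge1}r(k)^2+48\sum_{k\ge1}r(k)^4 .
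\end{equation}
\end{example}

\section{Time sampling at a fixed space point}\label{sec:time}

In this section the data follow scheme (A), and $r$ is the sequence \eqref{eq:r}. Put $h=(d-c)/n$ and $V_n=\sum_{i=1}^n(u(t_i,x)-u(t_{i-1},x))^4$. The estimators of $\theta$ for known $\sigma$, and of $\sigma^2$ for known $\theta$, are
\[
\wh\theta_{n,x}=\frac{3(d-c)\sigma^4}{\pi V_n},\qquad
\wh\sigma^2_{n,x}=\sqrt{\frac{\theta\pi V_n}{3(d-c)}} .
\]
The statement in \cite{CH20} involves the quantities
\begin{align*}
\sigma_n^2&=\frac{2}{\sqrt{\pi\theta}}\sum_{k\ge1}\frac{\sin^2(kx)}{k^2}\big(1-e^{-\theta k^2h}\big),\\
F(j)&=\frac{1}{\sqrt{\pi\theta}}\sum_{k\ge1}\frac{\sin^2(kx)}{k^2}\big(2e^{-j\theta k^2h}-e^{-(j+1)\theta k^2h}-e^{-(j-1)\theta k^2h}\big),\qquad j\ge1,
\end{align*}
and
\begin{equation}\label{eq:bar}
\bar\sigma_2^2=72+144\lim_{n\to\infty}\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\Big|\frac{F(j)}{\sigma_n^2}\Big|^2,\qquad
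\bar\sigma_4^2=24+48\lim_{n\to\infty}\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\Big|\frac{F(j)}{\sigma_n^2}\Big|^4 .
\end{equation}

\begin{theorem}\label{th:main}
Let $G=[0,\pi]$, $x\in(0,\pi)$ and $0<c<d<\infty$.
\begin{enumerate}[(a)]
\item Almost surely, $\wh\theta_{n,x}\to\theta$ and $\wh\sigma^2_{n,x}\to\sigma^2$. Moreover,
\[
\sqrt n\,(\wh\theta_{n,x}-\theta)\toD\cN\big(0,\tfrac19\theta^2\check\sigma^2\big),\qquad
\sqrt n\,(\wh\sigma^2_{n,x}-\sigma^2)\toD\cN\big(0,\tfrac1{36}\sigma^4\check\sigma^2\big).
\]
\item The limits in \eqref{eq:bar} exist, $\bar\sigma_2^2+\bar\sigma_4^2=\check\sigma^2$, and
\begin{align}
\sqrt n\Big(\wh\theta_{n,x}-\frac{(d-c)\theta}{n\sigma_n^4}\Big)&\toD\cN\big(0,\tfrac19\theta^2(\bar\sigma_2^2+\bar\sigma_4^2)\big),\label{eq:cltTheta}\\
\sqrt n\Big(\wh\sigma^2_{n,x}-\frac{\sqrt n\,\sigma_n^2}{\sqrt{d-c}}\,\sigma^2\Big)&\toD\cN\big(0,\tfrac1{36}\sigma^4(\bar\sigma_2^2+\bar\sigma_4^2)\big).\label{eq:cltSigma}
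\end{align}
\end{enumerate}
\end{theorem}

Everything in the theorem can be expressed through one even continuous function,
\begin{equation}\label{eq:Phi}
\Phi(t):=\sqrt{\pi\theta}\int_0^{|t|}g_\tau(x,x)\dif\tau
=\frac{2}{\sqrt{\pi\theta}}\sum_{k\ge1}\frac{\sin^2(kx)}{k^2}\big(1-e^{-\theta k^2|t|}\big).
\end{equation}
We need only one fact about it.

\begin{proposition}\label{prop:Phi}
The function $R(t)=\Phi(t)-\sqrt{|t|}$ belongs to $C^2(\bR)$.
\end{proposition}

\begin{proof}
Write $g_t(x,x)=\frac1{2\pi}\sum_{k\in\bZ}(1-\cos 2kx)e^{-\theta k^2t}$. The Poisson summation formula for the Gaussian reads
\[
\sum_{k\in\bZ}e^{-sk^2}\cos(2ky)=\sqrt{\pi/s}\,\sum_{l\in\bZ}e^{-(y+l\pi)^2/s},\qquad s>0,\ y\in\bR .
\]
Apply it with $s=\theta t$, for $y=0$ and for $y=x$. The term with $y=0$ and $l=0$ contributes $1/(2\sqrt t)$ to $\Phi'(t)$, so
\[
R'(t)=\frac1{2\sqrt t}\Big(\sum_{l\ne0}e^{-(l\pi)^2/(\theta t)}-\sum_{l\in\bZ}e^{-(x+l\pi)^2/(\theta t)}\Big),\qquad t>0 .
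\]
Each exponential has the form $e^{-z^2/(\theta t)}$ with $|z|\ge\delta:=\min(x,\pi-x)>0$. For $t\le1$ it is at most $e^{-\delta^2/(2\theta t)}e^{-z^2/(2\theta)}$. Differentiating term by term, we get
\[
|R'(t)|+|R''(t)|=O\big(t^{-5/2}e^{-\delta^2/(2\theta t)}\big)\to0\qquad\text{as }t\downarrow0 .
\]
Since $R$ is even, continuous, and smooth away from $0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) For a function $f$, put
\[
Df(t)=\frac{f(t+h)-2f(t)+f(t-h)}{2\sqrt h}.
\]
If $f$ is $C^2$ on $[t-h,t+h]$, then $|Df(t)|\le\frac12h^{3/2}\max_{[t-h,t+h]}|f''|$. For $f(t)=\sqrt{|t|}$ we have $Df(kh)=r(k)$. Proposition~\ref{prop:Phi} therefore gives
\begin{equation}\label{eq:key}
D\Phi(kh)=r(k)+O(n^{-3/2}),\qquad |k|<n .
\end{equation}

By \eqref{eq:cov}, $\bE[u(s,x)u(t,x)]=\frac{\sigma^2}{2\sqrt{\pi\theta}}\big(\Phi(t+s)-\Phi(t-s)\big)$. Hence the normalized increments
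\[
X_i^n=\frac{(\pi\theta)^{1/4}}{\sigma h^{1/4}}\big(u(t_i,x)-u(t_{i-1},x)\big),\qquad 1\le i\le n,
\]
satisfy
\[
\bE[X_i^nX_j^n]=D\Phi\big((i-j)h\big)+D\Phi(t_i+t_j-h)=r(i-j)+O(n^{-3/2}).
\]
For the first term we used \eqref{eq:key}. The second is $O(n^{-3/2})$ because it only involves $\Phi$ on $[2c,2d]$, where $\Phi$ is $C^2$.

So Proposition~\ref{prop:gauss} applies with $p=4$. It gives $M_n\to3$ a.s.\ and $\sqrt n(M_n-3)\toD\cN(0,\check\sigma^2)$, where $M_n=\pi\theta V_n/(\sigma^4(d-c))$. Now
\[
\wh\theta_{n,x}=3\theta/M_n,\qquad \wh\sigma^2_{n,x}=\sigma^2\sqrt{M_n/3}.
\]
At $M_n=3$ these functions have values $\theta$ and $\sigma^2$, and derivatives $-\theta/3$ and $\sigma^2/6$. Continuity and the delta method give (a).

(b) By \eqref{eq:Phi} and \eqref{eq:key}, for $1\le j<n$,
\[
\frac{\sigma_n^2}{\sqrt h}=D\Phi(0)=1+O(n^{-3/2}),\qquad
\frac{F(j)}{\sigma_n^2}=\frac{D\Phi(jh)}{D\Phi(0)}=r(j)+O(n^{-3/2}).
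\]
By the first relation, the centerings in \eqref{eq:cltTheta} and \eqref{eq:cltSigma} differ from $\theta$ and $\sigma^2$ by $O(n^{-3/2})$. By the second, replacing $F(j)/\sigma_n^2$ with $r(j)$ changes the sums in \eqref{eq:bar} by $O(n^{-1/2})$. By dominated convergence these sums tend to $\sum_{j\ge1}r(j)^2$ and $\sum_{j\ge1}r(j)^4$. Thus $\bar\sigma_2^2+\bar\sigma_4^2=\check\sigma^2$ by \eqref{eq:check}, and (b) follows from (a).
\end{proof}

\begin{remark}\label{rem:ninth}
Theorem~3.1 of \cite{CH20} consists of consistency in probability together with \eqref{eq:cltTheta} and \eqref{eq:cltSigma}. In the version of May 30, 2019, the variance in \eqref{eq:cltTheta} is printed without the factor $\frac19$. Since $\check\sigma^2\ge96$, the theorem above shows that the factor cannot be omitted. The slip occurs only in the final step there: the last display of that proof leads to \eqref{eq:cltTheta} as stated here, and the factor is present in \cite[Theorem~3.3]{CH20}.
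\end{remark}

\begin{theorem}\label{th:line}
Let $G=\bR$, $x\in\bR$ and $0<c<d<\infty$. Then the conclusions of Theorem~\ref{th:main}(a) hold.
\end{theorem}

\begin{proof}
Now $\sqrt{\pi\theta}\int_0^{|t|}g_\tau(x,x)\dif\tau=\sqrt{|t|}$, so the proof of Theorem~\ref{th:main}(a) applies with $R=0$.
\end{proof}

\section{Space sampling at a fixed time instance}\label{sec:space}

Under scheme (B), put $U_m=\sum_{j=1}^m(u(t,x_j)-u(t,x_{j-1}))^2$. The estimators of \cite{CH20}, each for a known value of the other parameter, are
\[
\wt\theta_{m,t}=\frac{(b-a)\sigma^2}{2U_m},\qquad \wt\sigma^2_{m,t}=\frac{2\theta U_m}{b-a}.
\]

\begin{theorem}\label{th:space}
Let $G=[0,\pi]$ or $G=\bR$. Almost surely, $\wt\theta_{m,t}\to\theta$ and $\wt\sigma^2_{m,t}\to\sigma^2$. Moreover,
\[
\sqrt m\,(\wt\theta_{m,t}-\theta)\toD\cN(0,2\theta^2),\qquad
\sqrt m\,(\wt\sigma^2_{m,t}-\sigma^2)\toD\cN(0,2\sigma^4).
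\]
\end{theorem}

\begin{proof}
We claim that, for a smooth function $L$,
\begin{equation}\label{eq:covSpace}
\frac{2\theta}{\sigma^2}\,\bE[u(t,x)u(t,y)]=\theta\int_0^{2t}g_\tau(x,y)\dif\tau=-\frac{|x-y|}2+L(x,y).
\end{equation}
The first equality is \eqref{eq:cov}. On $[0,\pi]$, the sine series $\frac2\pi\sum_{k\ge1}k^{-2}\sin(kx)\sin(ky)=x\wedge y-xy/\pi$ gives the second, with
\[
L(x,y)=\frac{x+y}2-\frac{xy}\pi-\frac2\pi\sum_{k\ge1}\frac{e^{-2\theta k^2t}}{k^2}\sin(kx)\sin(ky).
\]
On $\bR$, the heat equation and two integrations by parts give $\partial_\tau\int g_\tau(x,z)|z-y|\dif z=2\theta g_\tau(x,y)$. So the claim holds with the Gaussian convolution $L(x,y)=\frac12\int g_{2t}(x,z)|z-y|\dif z$.

Let $h=(b-a)/m$ and $X_j^m=\sqrt{2\theta/(\sigma^2h)}\,\big(u(t,x_j)-u(t,x_{j-1})\big)$. By \eqref{eq:covSpace},
\[
\bE[X_i^mX_j^m]=\mathbf 1_{\{i=j\}}+\frac1h\int_{x_{i-1}}^{x_i}\int_{x_{j-1}}^{x_j}\partial_x\partial_yL(x,y)\dif y\dif x=\mathbf 1_{\{i=j\}}+O(1/m).
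\]
Proposition~\ref{prop:gauss} with $p=2$ and Example~\ref{ex:bm} give $M_m\to1$ a.s.\ and $\sqrt m(M_m-1)\toD\cN(0,2)$. Since $\wt\theta_{m,t}=\theta/M_m$ and $\wt\sigma^2_{m,t}=\sigma^2M_m$, the theorem follows by continuity and the delta method.
\end{proof}

\appendix
\section{Appendix}\label{app}

\subsection*{Proof of Proposition~\ref{prop:gauss}}

Write $X_i=X_i^n$, $C_{ij}=\bE[X_iX_j]$ and $S_n=\sum_{i=1}^nX_i^p$. By \eqref{eq:hyp} and the summability of $r$, there is a constant $K$ such that
\begin{equation}\label{eq:row}
\sum_{j=1}^n|C_{ij}|\le K\qquad\text{for all $n$ and all $i\le n$.}
\end{equation}
Give each of the vertices $1,\dots,q$ exactly $p$ labeled half-edges. A \emph{pairing} of these $pq$ half-edges defines a graph on $\{1,\dots,q\}$ with $pq/2$ edges, loops and multiple edges being allowed. By multilinearity and Wick's formula, in the form \eqref{eq:connected} below, the $q$th cumulant of $S_n$ is
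\begin{equation}\label{eq:cum}
\kappa_q(S_n)=\sum_{P\text{ connected}}\ \sum_{i_1,\dots,i_q=1}^n\ \prod_{\{\alpha,\beta\}\in P}C_{i_\alpha i_\beta}.
\end{equation}
Here $P$ runs over the pairings whose graph is connected, and the product is over the edges of that graph, with multiplicity.

\smallskip\noindent\emph{The mean.} For $q=1$ we get $\bE S_n=\mu_p\sum_iC_{ii}^{p/2}=n\mu_p+O(1)$.

\smallskip\noindent\emph{The variance.} For $q=2$ we get
\[
\Var S_n=\sum_{i,j}2C_{ij}^2\quad(p=2),\qquad
\Var S_n=\sum_{i,j}\big(72\,C_{ii}C_{jj}C_{ij}^2+24\,C_{ij}^4\big)\quad(p=4),
\]
where $72=2\binom42^2$ and $24=4!$ count the pairings with two and with four edges between the two vertices. Replace $C_{ii}$, $C_{jj}$, $C_{ij}$ by $1$, $1$, $r(i-j)$. By \eqref{eq:hyp}, the $(i,j)$ term changes by $O\big((|C_{ij}|+|r(i-j)|)/n\big)$, so by \eqref{eq:row} the whole sum changes by $O(1)$. Also, for $l=2,4$,
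\[
\frac1n\sum_{i,j=1}^nr(i-j)^l=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)r(k)^l\to\sum_{k\in\bZ}r(k)^l .
\]
Hence $n^{-1}\Var S_n\to s_p^2$.

\smallskip\noindent\emph{The higher cumulants.} Fix $P$ in \eqref{eq:cum}, take absolute values, and choose a spanning tree of its graph. Bound each factor outside the tree by $K$. Then sum over the index at a leaf of the tree, which gives at most $K$ by \eqref{eq:row}, and delete that leaf. Repeat until one vertex is left; its index takes $n$ values. Thus $P$ contributes at most $K^{pq/2}n$. The number of pairings does not depend on $n$, so
\[
\kappa_q(S_n)=O(n)\qquad\text{for each fixed }q .
\]

\smallskip\noindent\emph{Conclusion.} The variable $Z_n=(S_n-\bE S_n)/\sqrt n$ has mean zero and variance tending to $s_p^2$. For $q\ge3$, $\kappa_q(Z_n)=O(n^{1-q/2})\to0$. So all moments of $Z_n$ converge to those of $\cN(0,s_p^2)$, and $Z_n\toD\cN(0,s_p^2)$. In particular $\bE Z_n^4$ is bounded. Therefore $\bE\sum_n(Z_n/\sqrt n)^4<\infty$, and $Z_n/\sqrt n\to0$ a.s. Both assertions now follow from $M_n-\mu_p=Z_n/\sqrt n+O(1/n)$. \qed

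\subsection*{Auxiliary technical results}

The proof above rests on three textbook facts.

\begin{enumerate}[(i)]
\item \emph{Cumulants} \cite[Chapter~3]{PT11}. For random variables with finite moments of all orders, the joint cumulants are determined recursively by
\begin{equation}\label{eq:momcum}
\bE\prod_{\alpha\in A}\xi_\alpha=\sum_{\Pi}\ \prod_{B\in\Pi}\kappa(\xi_\alpha:\alpha\in B),
\end{equation}
where $\Pi$ runs over the partitions of the finite set $A$. They are multilinear. With $\kappa_q(\xi)=\kappa(\xi,\dots,\xi)$, the mean is $\kappa_1$ and the variance is $\kappa_2$. Adding a constant to $\xi$ does not change $\kappa_q$ for $q\ge2$, and a normal variable has $\kappa_q=0$ for $q\ge3$.

\item \emph{The method of moments} \cite[Section~30]{Bi95}. If every moment of $Z_n$ converges to the corresponding moment of a normal law, then $Z_n$ converges in distribution to that law.

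\item \emph{Wick's formula} \cite[Theorem~1.28]{Ja97}. The expectation of a product of zero-mean jointly Gaussian variables, not necessarily distinct, is the sum, over all ways of splitting the factors into pairs, of the product of the covariances of the pairs.
\end{enumerate}

For zero-mean jointly Gaussian $Y_1,\dots,Y_q$ and even $p$, facts (i) and (iii) give the well-known identity
\begin{equation}\label{eq:connected}
\kappa(Y_1^p,\dots,Y_q^p)=\sum_{P\text{ connected}}\ \prod_{\{\alpha,\beta\}\in P}\bE[Y_\alpha Y_\beta].
\end{equation}
Indeed, for $B\subset\{1,\dots,q\}$ let $w(B)$ be the sum on the right, formed on the vertex set $B$. Expand $\bE\prod_{\alpha\in A}Y_\alpha^p$ by (iii), and group the pairings according to the partition of $A$ into connected components. The result is $\sum_\Pi\prod_{B\in\Pi}w(B)$. So $w$ satisfies the recursion \eqref{eq:momcum} that determines the cumulants, which proves \eqref{eq:connected}.

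\end{document}
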